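\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\outputs}{\pi_{\mathrm{out}}}
\newcommand{\ex}{\mathbf{E}}

\title{A Short Proof that Leader Election Requires\\ Logarithmic Time in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
Sudo and Masuzawa proved that a population protocol needs $\Omega(\log n)$ parallel time to stabilize to a unique leader, both in expectation and with probability $1-o(1)$. Here $n$ agents start in a common state and interact in uniformly random pairs, and the protocol may depend on $n$ and have any number of states. This paper proves their theorem with one potential function and one application of Markov's inequality. The proof also gives an explicit bound: the probability of stabilizing within parallel time $x$ is at most $3e^{8x}/\sqrt{n}$.
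\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the \emph{population protocol} model \cite{AAD06}, in which $n$ anonymous automata, called \emph{agents}, compute by meeting in pairs. At each step a scheduler draws two distinct agents uniformly at random, and both update their states by a common rule. One unit of \emph{parallel time} is $n$ steps.

The problem we study is \emph{leader election}. The agents begin in the same state and must reach a \emph{safe} configuration, in which one agent is the leader and no further interactions can alter any agent's output.

\subsection{Related Work}

A constant number of states suffices to elect a leader in $O(n)$ expected parallel time \cite{AAD06}. Alistarh and Gelashvili \cite{AG15} reduced the time to $O(\log^3 n)$ by letting the number of states grow with $n$. Expected time $O(\log n)$ was later achieved with $O(\log n)$ states by Sudo et al.~\cite{SOI19}, and with $O(\log\log n)$ states by Berenbrink, Giakkoupis, and Kling \cite{BGK20}. Table~\ref{tbl:lower} lists lower bounds.

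\begin{table}[ht]
\centering
\caption{Lower bounds on the expected parallel time of leader election}
\label{tbl:lower}
\vspace{0.2cm}
\begin{tabular}{c c c}
\hline
 & States & Stabilization Time\\
\hline
\cite{DS18} & $O(1)$ & $\Omega(n)$\\
\cite{AAE17} & $<\frac12\log\log n$ & $\Omega(n/\mathrm{polylog}\, n)$\\
\cite{SM20}, reproved here & unrestricted & $\Omega(\log n)$\\
\hline
\end{tabular}
\end{table}

The last bound in the table is due to Sudo and Masuzawa \cite{SM20}. If the agents start as leaders, it follows from a coupon collector estimate, since all but one of them must interact. The difficult case is when they start as followers, because an idle follower does not obviously endanger safety. The idea of \cite{SM20} is that many idle agents could create a second leader among themselves, unless creating a leader takes very many agents.

Their proof turns this idea into two separate estimates. The first bounds the time until few agents remain in the initial state, using a sum of geometric variables and Chebyshev's inequality. The second concerns the \emph{influencers} of an agent, that is, the agents on which its state may depend. Reversing time turns the influencer set into an epidemic. The duration of this epidemic is split into blocks, each block is controlled by a Chernoff bound, and union bounds are taken over blocks and agents. Influencers have since been used for lower bounds on other interaction graphs. Alistarh, Rybicki, and Voitovych \cite{ARV25} treat dense graphs, by recreating a leader on nodes that have not yet interacted, and Rybicki, Solnerzik, and Vacus \cite{RSV26} treat trees.

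\subsection{Our Contribution}

We give a short, self-contained proof of the theorem of \cite{SM20} in its original setting, the complete interaction graph. As there, the protocol may use the exact value of $n$, may have arbitrarily many states, and need not stabilize with probability one. For every constant $0<c<1/16$, the probability of stabilizing within parallel time $c\ln n$ turns out to be polynomially small in $n$. The estimates in \cite{SM20} give $O(1/\log^2 n)$, for an unspecified constant $c$.

The proof never looks at the history of an execution. Define the \emph{cost} of a state as the least number of agents in the initial state that can produce it. To a configuration we assign the potential
\[
\Phi=\frac{\text{Euclidean norm of the vector of the agents' costs}}{2+\text{number of agents in the initial state}}.
\]
It starts below $1/\sqrt n$, it is at least $1/3$ in a safe configuration, and one step multiplies it by at most $1+8/n$ in expectation. These three facts give the theorem. The one-step calculation replaces both estimates described above, and the two possible initial outputs need no separate treatment. The only property of the scheduler that enters is that, whatever the past, each agent takes part in the next step with probability $2/n$.

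Two ingredients are borrowed. The idea of creating a second leader from idle agents comes from \cite{SM20}. The cost of a state, and the fact that a transition can at most double it, come from state lower bounds for threshold protocols; see Kozachinskiy \cite{Koz22}, who refines a bound of Blondin, Esparza, and Jaax \cite{BEJ18}. What we add is the potential $\Phi$ and its one-step analysis.

\section{Preliminaries}
\label{sec:pre}

We use the model of \cite{SM20}. Let $V$ be a set of $n\ge2$ agents. A \emph{protocol} $P$ is given by a finite set $Q$ of states, an initial state $\sinit\in Q$, a transition function $T:Q\times Q\to Q\times Q$, and an output function $\outputs:Q\to\{L,F\}$. All four may depend on $n$ in any way. An agent whose state has output $L$ is a \emph{leader}.

A \emph{configuration} is a map $C:V\to Q$. An \emph{interaction} is an ordered pair $(u,v)$ of distinct agents. It replaces their states $(C(u),C(v))$ by $T(C(u),C(v))$ and leaves the other agents as they are. The \emph{execution} $C_0,C_1,\dots$ starts with every agent in $\sinit$, and $C_{t+1}$ arises from $C_t$ by an interaction drawn uniformly and independently of the past. In particular, a given agent participates in a given step with probability $2/n$. A configuration is \emph{reachable} if some finite sequence of interactions leads to it from $C_0$.

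A configuration is \emph{safe} if it has exactly one leader and no sequence of interactions applied to it changes the output of any agent. Thus every configuration that follows a safe one is safe. The \emph{stabilization time} of $P$ is
\[
\tau=\frac1n\min\{t : C_t\text{ is safe}\},
\]
with $\tau=\infty$ if no $C_t$ is safe.

\section{Lower Bound}
\label{sec:lower}

Fix $n\ge2$ and a protocol $P$. The theorems at the end of this section all follow from one inequality.

\begin{proposition}
\label{prop:goal}
For every real $x\ge0$, we have $\Pr(\tau\le x)\le 3e^{8x}/\sqrt n$.
\end{proposition}

The \emph{cost} $w(q)$ of a state $q$ is the least $k\ge1$ with the following property: starting from $k$ agents in state $\sinit$, some finite, possibly empty, sequence of interactions among them leaves one of them in state $q$. If there is no such $k$, put $w(q)=\infty$. This definition applies the fixed function $T$ to groups of any size, and assumes nothing about the correctness of $P$ on those groups. We have $w(\sinit)=1$, and every state in a reachable configuration has cost at most $n$. Write $z(C)$ for the number of agents in state $\sinit$ in $C$.

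\begin{lemma}
\label{lem:cost}
Let $p$ and $q$ be states of finite cost.
\begin{enumerate}
\item[(i)] Both states in $T(p,q)$ have cost at most $w(p)+w(q)$.
\item[(ii)] If $C$ is safe and its leader is in state $q$, then $z(C)<2w(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $w(p)+w(q)$ agents in state $\sinit$ can be split into two disjoint groups, of which one produces an agent in state $p$ and the other an agent in state $q$. Letting these two agents interact proves (i). For (ii), take $p=q$. If $z(C)\ge2w(q)$, the two groups can be found in $C$, so $C$ leads to a configuration with two leaders and is not safe.
\end{proof}

For a reachable configuration $C$, define
\[
N(C)=\Bigl(\sum_{v\in V}w(C(v))^2\Bigr)^{1/2}
\qquad\text{and}\qquad
\Phi(C)=\frac{N(C)}{z(C)+2}.
\]
If $C$ is safe and its leader is in state $q$, then Lemma~\ref{lem:cost}(ii) gives $z(C)+2\le2w(q)+1\le3w(q)\le3N(C)$. Hence
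\begin{equation}
\label{eq:ends}
\Phi(C_0)=\frac{\sqrt n}{n+2}\le\frac1{\sqrt n},
\qquad\text{while}\qquad
\Phi(C)\ge\frac13\ \text{ for every reachable safe } C.
\end{equation}
It remains to see that $\Phi$ crosses this gap slowly.

\begin{lemma}
\label{lem:drift}
Let $C$ be reachable, and let $C'$ arise from $C$ by a uniformly random interaction. Then $\ex[\Phi(C')]\le(1+8/n)\,\Phi(C)$.
\end{lemma}

\begin{proof}
Write $N,z$ for $N(C),z(C)$, and $N',z'$ for $N(C'),z(C')$. Let $a$ and $b$ be the costs of the two participants' states in $C$, and let $d\le\min\{2,z\}$ be the number of participants that are in state $\sinit$ in $C$. Put
\[
\alpha=\frac{3(a^2+b^2)}{2N^2}
\qquad\text{and}\qquad
\beta=\frac dz\le1,
\]
where $\beta=0$ if $z=0$. Each agent participates with probability $2/n$, so $\ex[a^2+b^2]=2N^2/n$ and $\ex[d]=2z/n$. Thus $\ex[\alpha]=3/n$ and $\ex[\beta]\le2/n$.

By Lemma~\ref{lem:cost}(i) and the inequality $(a+b)^2\le2(a^2+b^2)$,
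\[
N'^2\le N^2-a^2-b^2+2(a+b)^2\le N^2+3(a^2+b^2)=(1+2\alpha)N^2\le(1+\alpha)^2N^2.
\]
Since $z'\ge z-d$ and $d\le2$,
\[
\frac{z+2}{z'+2}\le1+\frac{d}{z+2-d}\le1+\beta.
\]
Therefore $\Phi(C')/\Phi(C)\le(1+\alpha)(1+\beta)\le1+2\alpha+\beta$, where the last step uses $\beta\le1$. The right-hand side has expectation at most $1+8/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:goal}]
Let $t=\lfloor xn\rfloor$. If $\tau\le x$, then $C_t$ is safe. By \eqref{eq:ends}, Markov's inequality, and $t$ applications of Lemma~\ref{lem:drift},
\[
\Pr(\tau\le x)\le\Pr\bigl(\Phi(C_t)\ge\tfrac13\bigr)\le3\,\ex[\Phi(C_t)]
\le\frac{3}{\sqrt n}\Bigl(1+\frac8n\Bigr)^{t}\le\frac{3e^{8x}}{\sqrt n}.
\qedhere
\]
\end{proof}

Taking $x=c\ln n$ gives the main theorem of \cite{SM20}, with explicit constants.

\begin{theorem}
\label{thm:main}
Let $0<c<1/16$ be a constant. For every protocol on $n$ agents, the stabilization time exceeds $c\ln n$ with probability at least $1-3n^{8c-1/2}=1-o(1)$.
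\end{theorem}

With $c=1/32$, we get $\Pr(\tau>\frac1{32}\ln n)\ge1-3n^{-1/4}$. This yields the other two theorems of \cite{SM20}.

\begin{theorem}
For every protocol on $n$ agents, $\ex[\tau]\ge\frac1{32}(1-3n^{-1/4})\ln n=\Omega(\log n)$.
\end{theorem}

\begin{theorem}
For every family of protocols and every function $f(n)=o(\log n)$, the probability of stabilizing within parallel time $f(n)$ is $O(n^{-1/4})$. In particular, stabilization within $o(\log n)$ parallel time cannot occur with high probability.
\end{theorem}

\section{Conclusion}

We have derived the logarithmic lower bound for leader election on the complete graph from the one-step growth of a single function of the configuration. Neither the number of states nor the way the protocol depends on $n$ appears in the calculation. The proof uses completeness of the graph in Lemma~\ref{lem:cost}(ii), where the agents in the initial state must be able to meet one another, so it does not replace the arguments of \cite{ARV25,RSV26} for other graphs. We have made no attempt to optimize the constant $1/16$.

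\end{document}
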